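# Uniform Convergence on Typical Sets: Dimension-free Wasserstein generalization bounds for Lipschitz losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein generalization bounds stay finite for deterministic learners, but for general Lipschitz losses the known ones either contain the number of parameters or come with no rate in the sample size $n$. We remove both defects for Gaussian priors. For every $L$-Lipschitz loss, every Gaussian prior $P$, and every algorithm with posterior $Q_S$, the expected generalization error is at most
$$36L\sqrt{\frac{\big(1+\mathrm{KL}(\mathbb EQ_S\,\|\,P)\big)\;\mathbb E\,\mathsf W_2^2(Q_S,P)}{n}} .$$
The divergence involves only the marginal law of the output, so it can vanish when the mutual information between sample and output is infinite. The dependence on it cannot be improved in general. As a consequence, every bounded Lipschitz problem on the unit ball, convex or not, has a *nonrandom* subset containing 99% of the volume on which uniform convergence holds at the dimension-free rate $n^{-1/2}$.

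## 1 Introduction

A basic task of learning theory is to bound the generalization error of a predictor that has far more parameters than training examples. Suppose we know only that the loss is Lipschitz in a parameter $w\in\mathbb R^d$. Uniform convergence on the unit ball then holds at rate $\sqrt{d/n}$, and this is tight even for convex losses (Shalev-Shwartz et al., 2009; Feldman, 2016). PAC-Bayes and mutual information bounds do not mention $d$ (McAllester, 1999; Catoni, 2007; Xu and Raginsky, 2017), but they are infinite for a deterministic algorithm with continuously distributed output. Quantizing or perturbing the output makes them finite and brings the dimension back (Asadi et al., 2018; Sefidgaran et al., 2022).

Much work has therefore replaced relative entropy by a Wasserstein distance. The resulting bounds are of two kinds. Those of Wang et al. (2019), Rodríguez-Gálvez et al. (2021) and Viallard et al. (2023) are free of $d$, but their transport term carries no factor that decays with $n$. Those of Amit et al. (2022), Lugosi and Neu (2022) and Haddouche and Guedj (2023) have such a factor, but pay for the dimension or size of the hypothesis space. The closest to ours is the bound of Lugosi and Neu, which has order $\sqrt{d\,\mathbb E\mathsf W_2^2/n}$ for losses with bounded derivatives of all orders. This leaves open whether a Wasserstein bound for Lipschitz losses can have the rate $n^{-1/2}$ without the dimension.

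We settle this question for Gaussian priors. In Section 3 we show that $d$ can be replaced by $1+\mathrm{KL}(\bar Q\|P)$, where $\bar Q=\mathbb EQ_S$ is the marginal law of the output $\hat w$. To interpret this quantity, recall that the usual PAC-Bayes complexity splits as
$$\mathbb E\,\mathrm{KL}(Q_S\|P)=I(\hat w;S)+\mathrm{KL}(\bar Q\|P).$$
Mutual information bounds show that an algorithm generalizes if the first term is $o(n)$. We show that, when the Lipschitz constant and the transport distance are bounded, it also generalizes if the *second* term is $o(n)$.

Section 4 gives the structure of the proof. We use the technique of comparing a learned predictor with a partially rerandomized surrogate defined by conditioning (Negrea et al., 2020). Here there is a continuous path of surrogates, leading from the prior to the learned predictor. We control it with the drift of Föllmer (1985), as in the proof of Talagrand's transport inequality by Lehec (2013), and with the single-example decomposition of Bu et al. (2020). Bounds that depend only on the marginal law of a selected index go back to Fernique (1976), and Liu (2025) develops them for generalization. Those bounds use a rate-distortion integral, which in the Euclidean metric has order $\sqrt d$ for the law $N(0,I_d/d)$.

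In Section 5 we turn the bound into a statement about uniform convergence. It limits when the failures exhibited by Feldman (2016) and Nagarajan and Kolter (2019) can occur. Section 6 gives lower bounds, and Section 7 treats algorithms with rotationally symmetric outputs.

Like mutual information, $\mathrm{KL}(\bar Q\|P)$ depends on the data distribution, so our bound is not a certificate computable from one sample. When this divergence is much larger than $d$, the dimension-dependent bounds can be better.

### 1.1 Contributions

The paper's results are the following.

1. Proving a Wasserstein generalization bound with rate $n^{-1/2}$, no dimension and no logarithmic factors, for all Lipschitz losses, all algorithms and all Gaussian priors.
2. Showing that every Lipschitz problem enjoys dimension-free, two-sided uniform convergence on a nonrandom set of Gaussian measure $1-\delta$.
3. Showing that the factor $\sqrt{1+\mathrm{KL}(\bar Q\|P)}$ is necessary, that the result fails for general priors, and that the nonrandom set must depend on the problem.
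4. Determining, for every norm and every Gaussian output law, the leading constant of the worst-case generalization error up to a universal factor.

## 2 Preliminaries

Let $\mathcal D$ be a distribution on a standard Borel space $\mathcal Z$, and let $S=(Z_1,\dots,Z_n)\sim\mathcal D^n$ unless stated otherwise. The loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$ is measurable, $\ell(0,\cdot)$ is $\mathcal D$-integrable, and each $\ell(\cdot,z)$ is $L$-Lipschitz in the Euclidean norm $|\cdot|$, with $L>0$. The *generalization error* of a parameter $w$, and of a distribution $Q$, is
$$\Delta_S(w)=\int\ell(w,z)\,\mathcal D(dz)-\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad \Delta_S(Q)=\int\Delta_S\,dQ .$$

A learning algorithm, possibly randomized, outputs $\hat w\in\mathbb R^d$. We write $Q_S$ for the conditional law of $\hat w$ given $S$, and $\bar Q$ for its marginal law.

The prior is $P=N(m,\Sigma)$ with $\Sigma$ positive definite. It may depend on $\mathcal D$, $n$ and the algorithm, but not on $S$. We write $\|\Sigma\|$ for the operator norm, $\mathsf W_2$ for the quadratic Wasserstein distance, and
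$$K=\mathrm{KL}(\bar Q\|P).$$
The letters $c,C$ denote positive universal constants.

We use two elementary bounds:
$$\mathbb E\,\mathsf W_2^2(Q_S,P)\le\mathbb E|\hat w-m|^2+\operatorname{tr}\Sigma,\qquad \mathbb E|\hat w-m|^2\le2\operatorname{tr}\Sigma+4\|\Sigma\|K. \tag{1}$$
The first follows from the independent coupling. The second is the Donsker–Varadhan inequality applied to $|w-m|^2/(4\|\Sigma\|)$, whose log-exponential moment under $P$ is at most $\operatorname{tr}\Sigma/(2\|\Sigma\|)$.

## 3 A Dimension-Free Wasserstein Bound

Our main inequality allows the law of the sample to differ from $\mathcal D^n$. This will let us condition on rare events in Section 5.

**Theorem 3.1 (Arbitrary joint laws).** *Let $(\hat w,S)$ be any random element of $\mathbb R^d\times\mathcal Z^n$ for which $K$ and $\kappa=\mathrm{KL}(\mathrm{law}(S)\|\mathcal D^n)$ are finite. Then*
$$\big|\mathbb E[\Delta_S(\hat w)-\Delta_S(P)]\big|\le36L\sqrt{\frac{(1+K)\big(\mathbb E\,\mathsf W_2^2(Q_S,P)+\|\Sigma\|\kappa\big)}{n}} .$$

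For an i.i.d. sample, $\kappa=0$ and $\mathbb E\Delta_S(P)=0$. This gives the bound in the abstract.

**Corollary 3.2 (Expected generalization error).** *For every learning algorithm and every Gaussian prior,*
$$|\mathbb E\Delta_S(\hat w)|\le36L\sqrt{\frac{(1+K)\,\mathbb E\,\mathsf W_2^2(Q_S,P)}{n}} .$$

For example, take any deterministic algorithm whose output has law $P=N(0,I_d/d)$. Its mutual information is infinite, and $\mathbb E\mathsf W_2^2(Q_S,P)=2$ for every $n$. The corollary bounds its generalization error by $51L/\sqrt n$ in every dimension.

**Remark 3.3 (Singular output laws).** It is enough for $\bar Q$ to be close to a law $\nu$ with small divergence from $P$. Put $\eta=\mathsf W_2(\bar Q,\nu)$, transport $\hat w$ optimally to a variable with law $\nu$, and apply Corollary 3.2 to that variable. Since $\Delta_S$ is $2L$-Lipschitz,
$$|\mathbb E\Delta_S(\hat w)|\le2L\eta+36L\Big(\eta+\sqrt{\mathbb E\,\mathsf W_2^2(Q_S,P)}\Big)\sqrt{\frac{1+\mathrm{KL}(\nu\|P)}{n}} .$$

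## 4 Decomposing the Error along a Path of Surrogates

A short argument explains why the dimension can cancel. Suppose that $\bar Q=P=N(0,I_d/d)$, and rerandomize a $1/n$ fraction of the variance of $\hat w$. The result holds $O(d\log n)$ nats about $S$, and hence $O(d\log n/n)$ nats about a typical example. By Gaussian concentration, this much information shifts the mean of a 1-Lipschitz function by $O(\sqrt{\log n/n})$.

Beyond this case, the argument pays $d\|\Sigma\|$ in place of the transport cost. It also leaves a term $\sqrt{\|\Sigma\|K}$ that does not decay with $n$. We avoid these losses by revealing $\hat w$ gradually.

### 4.1 Construction

Theorem 3.1 is invariant under translating, rotating and rescaling the parameter. We therefore assume in this section and in Appendix A that
$$m=0,\qquad\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad\max_k\lambda_k=1 .$$

Call coordinate $k$ *active* at time $s\in[0,1]$ if $s\ge1-\lambda_k$. Let $\Pi_s$ be the projection onto the active coordinates. Let $\mathbb G$ be the law of a process with independent coordinates, each of which is zero until it becomes active and is a standard Brownian motion afterwards. Its endpoint has law $P$.

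Given $(\hat w,S)$, draw a path $(M_s)_{s\in[0,1]}$ from $\mathbb G$ conditioned to end at $\hat w$. Put $\mathcal F_s=\sigma(M_r:r\le s)$. The *surrogate at time $s$* is the randomized predictor
$$N(M_s,\Sigma_s),\qquad\Sigma_s=\operatorname{diag}\big(\min\{\lambda_k,1-s\}\big).$$
It equals $P$ at time $0$ and the point mass at $\hat w$ at time $1$. If $\bar Q=P$, it is the conditional law of $\hat w$ given $\mathcal F_s$.

Let $Z=Z_J$, where $J$ is uniform on $\{1,\dots,n\}$ and independent of everything else. Define
$$H(s)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z\mid\mathcal F_s)\,\|\,\mathcal D\big),\qquad\mathcal H=\int_0^1H(s)\,ds .$$

### 4.2 Information and error along the path

The information $H(s)$ may diverge as $s\to1$, but its integral is controlled by transport.

**Lemma 4.1 (Integrated information).** $\;n\mathcal H\le\mathbb E\,\mathsf W_2^2(Q_S,P)+\kappa$.

The integral in turn controls the error. This is the main step.

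**Lemma 4.2 (One example).** *Let $f$ be measurable, with $f(\cdot,z)$ 1-Lipschitz for every $z$. Suppose that $\int f(w,z)\,P(dw)=0$ for all $z$ and $\int f(w,z)\,\mathcal D(dz)=0$ for all $w$. Then*
$$\mathbb Ef(\hat w,Z)\le18\sqrt{(1+K)\mathcal H}.$$

Both lemmas are proved in Appendix A. In Lemma 4.2, the drift of the path has one part caused by $Z$ and another caused by the difference between $\bar Q$ and $P$. The second part has energy at most $2K$. Because $f$ is centered in $z$, this part affects the error only to the extent that the path has already revealed something about $Z$. That is why $K$ is multiplied by $\mathcal H$, and so divided by $n$.

*Proof of Theorem 3.1.* Let $\tilde\ell(w,z)=\int\ell(w,\cdot)\,d\mathcal D-\ell(w,z)$ and
$$f(w,z)=\frac1{2L}\Big(\tilde\ell(w,z)-\int\tilde\ell(\cdot,z)\,dP\Big).$$
Both $f$ and $-f$ satisfy the hypotheses of Lemma 4.2, and $\mathbb E[\Delta_S(\hat w)-\Delta_S(P)]=2L\,\mathbb Ef(\hat w,Z)$. Now apply Lemma 4.1. ∎

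## 5 Uniform Convergence on Typical Sets

By Fubini's theorem, for most samples, most parameters generalize. This says nothing about a learner, because the exceptional parameters move with the sample and the learner may follow them. The next theorem shows that one exceptional set can be fixed before the sample is drawn.

**Theorem 5.1 (A nonrandom typical set).** *Let $\delta\in(0,1)$ and $\Lambda=\log(4/\delta)$. There is a nonrandom Borel set $G\subseteq\mathbb R^d$ with $P(G)\ge1-\delta$ such that, with probability at least $1-\delta$ over $S$,*
$$\sup_{w\in G}|\Delta_S(w)-\Delta_S(P)|\le120L\sqrt{\frac{\Lambda\,(\operatorname{tr}\Sigma+\|\Sigma\|\Lambda)}{n}} .$$

The centering term $\Delta_S(P)$ is an average of $n$ centered i.i.d. real variables.

**Corollary 5.2 (Most of the ball).** *Let $\ell$ be defined on the unit ball of $\mathbb R^d$, $L$-Lipschitz, and bounded in absolute value by $L$. For $e^{-d}\le\delta\le1/2$, there is a nonrandom closed set $G$, containing at least a $1-\delta$ fraction of the volume of the ball, such that with probability at least $1-\delta$,*
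$$\sup_{w\in G}|\Delta_S(w)|\le CL\sqrt{\frac{\log(1/\delta)}{n}} .$$

Appendix B contains both proofs. Up to the constant, the right side is Hoeffding's bound for a *single* hypothesis. It reaches the classical rate $\sqrt{d/n}$ only when $\delta$ is exponentially small in $d$.

**Remark 5.3 (Algorithm-dependent classes).** Nagarajan and Kolter (2019) consider uniform convergence on nonrandom classes that contain the output with high probability. Data processing gives $\bar Q(G^c)\le(K+\log2)/\log(1/\delta)$. Choosing $\log(1/\delta)=(1+K)/\eta$ in Theorem 5.1 therefore yields a class that contains $\hat w$ with probability at least $1-\eta$. Thus, for a sequence of problems with $P=N(m,I_d/d)$ and with bounded $L$ and $\ell$, this form of uniform convergence holds whenever $K=O(d)$ and $K=o(n)$.

## 6 Lower Bounds

### 6.1 Construction

We use a nonconvex variant of the packing construction of Feldman (2016). Let $c_1,\dots,c_N\in\mathbb R^d$, with $N=2^d$, have pairwise distances at least $1/8$. Let $\mathcal D$ be uniform on $\{-1,1\}^N$, and put
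$$\ell(w,z)=\sum_{a=1}^Nz_a\big(\tfrac1{16}-|w-c_a|\big)_+ . \tag{2}$$
The summands are nonzero on disjoint open balls, so the loss is 1-Lipschitz. Every parameter has risk zero.

### 6.2 Failure of stronger statements

**Proposition 6.1.** *Let $P=N(0,I_d/d)$ and $\gamma=\min\{1,\sqrt{d/n}\}$.*

1. *For every Borel set $G$ with $P(G)\ge1/2$, some problem of the form (2) has $\mathbb E\sup_{w\in G}\Delta_S(w)\ge c\gamma$.*
2. *For some problem of the form (2), there is an algorithm with $|\hat w|\le3$, $K\le Cd$ and $\mathbb E\Delta_S(\hat w)\ge c\gamma$.*

By the first part, the set in Theorem 5.1 must depend on the learning problem. In particular, that theorem cannot follow from a bound on the Euclidean covering numbers of the set.

In the second part, $\mathbb E\mathsf W_2^2(Q_S,P)\le10$ by (1). Taking $n\ge d$ shows that $1+K$ in Corollary 3.2 cannot be replaced by a function that is $o(K)$. Taking $\bar Q$ itself as the prior makes the divergence zero and keeps the transport cost bounded. So the corollary is false for general priors.

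### 6.3 The leading constant for any norm

Fix a norm $\|\cdot\|_X$ on $\mathbb R^d$ and a law $P=N(0,\Sigma)$. Let $\Gamma_n$ be the supremum of $\mathbb E\Delta_S(\hat w)$ over all data distributions, all losses that are 1-Lipschitz in this norm, and all algorithms with $\bar Q=P$. Define
$$\rho=\inf\Big\{\sqrt{\operatorname{tr}(A\Sigma)}:\ A\succ0,\ \|w\|_X^2\le\langle w,Aw\rangle\text{ for all }w\Big\}.$$
For the Euclidean norm, $\rho=\sqrt{\operatorname{tr}\Sigma}$.

**Theorem 6.2 (Lipschitz losses are no harder than linear ones).** *We have $\sqrt n\,\Gamma_n\le51\rho$ for all $n$, and $\liminf_{n\to\infty}\sqrt n\,\Gamma_n\ge\rho$. The lower bound holds already for a linear loss.*

Both results of this section are proved in Appendix C.

## 7 Rotationally Symmetric Outputs

Symmetry is one way to control the output law without analyzing the training dynamics. Suppose that the data distribution is invariant under the orthogonal maps that fix a $k$-dimensional signal subspace, and that the algorithm is equivariant under these maps. Then the output law has the same invariance.

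**Theorem 7.1.** *Suppose that $|\hat w|\le r$ almost surely, and that $\bar Q$ is invariant under every orthogonal map that fixes pointwise a given subspace $V$ of dimension $k<d$. Then, for every $L$-Lipschitz loss,*
$$|\mathbb E\Delta_S(\hat w)|\le CLr\sqrt{\frac{(k+1)\log(en)}{n}} .$$

The algorithm may be deterministic and unstable, and the loss used for evaluation need not be convex or share the symmetry. See Appendix C for the proof.

## Appendix A. Proofs for the Path of Surrogates

Write $M_{\le s}$ for the path up to time $s$, and $\mathbb G_s$ for its law under $\mathbb G$. By (1), $\hat w$ is square integrable.

### Proof of Lemma 4.1

Let $T_t$ be the transition kernel of the Ornstein–Uhlenbeck process $dX_t=-\Sigma^{-1}X_t\,dt+\sqrt2\,dB_t$. We use the evolution variational inequality (Ambrosio et al., 2008, Section 11.2). For every $Q$ with finite second moment, it gives
$$\tfrac12\tfrac{d}{dt}\mathsf W_2^2(QT_t,P)\le-\mathrm{KL}(QT_t\|P)\quad\text{for almost every }t>0,$$
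and hence
$$\int_0^\infty\mathrm{KL}(QT_t\|P)\,dt\le\tfrac12\mathsf W_2^2(Q,P). \tag{3}$$

Relative entropy is convex, and it is superadditive when the reference measure is a product. Therefore
$$nH(s)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(S\mid\mathcal F_s)\|\mathcal D^n\big)=\kappa+I(M_{\le s};S)\le\kappa+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(M_{\le s}\mid S)\|\mathbb G_s\big). \tag{4}$$

Put $t=1-s$, $a_k=(1-t/\lambda_k)_+$ and $b_k=e^{-t/\lambda_k}$, so that $a_k\le b_k$. Start $X$ at $\hat w$. Given $\hat w$, each of $M_s$ and $X_{t/2}$ has independent coordinates, with
$$M_s^k\sim N\big(a_k\hat w^k,\ \lambda_ka_k(1-a_k)\big),\qquad X^k_{t/2}\sim N\big(\sqrt{b_k}\,\hat w^k,\ \lambda_k(1-b_k)\big).$$
Multiplying $X^k_{t/2}$ by $a_k/\sqrt{b_k}$ and adding independent centered Gaussian noise of variance $\lambda_ka_k(1-a_k/b_k)$ produces the law of $M^k_s$. Given $M_s$, the earlier path is a bridge that does not depend on $\hat w$.

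So one Markov kernel sends $Q_ST_{t/2}$ to $\mathrm{law}(M_{\le s}\mid S)$ and sends $P$ to $\mathbb G_s$. By data processing, the last divergence in (4) is at most $\mathrm{KL}(Q_ST_{t/2}\|P)$. Integrate over $t\in(0,1)$ and apply (3). ∎

### Proof of Lemma 4.2

We may assume $\mathcal H<\infty$.

**Step 1: Drifts.** Let $\mathcal G_s=\mathcal F_s\vee\sigma(Z)$. For $s<1$, define
$$u_s=\frac{\Pi_s\,\mathbb E[\hat w-M_s\mid\mathcal G_s]}{1-s},\qquad v_s=\mathbb E[u_s\mid\mathcal F_s].$$
Given $(\hat w,Z)$, an active coordinate of $M$ is a Brownian bridge. Its drift $(\hat w^k-M^k_s)/(1-s)$ is a martingale, square integrable for each $s<1$. Projecting onto $\mathcal G_s$ gives two facts.

- Each coordinate of $u$ is zero until it becomes active, and is a $\mathcal G$-martingale afterwards.
- The process $N_s=M_s-\int_0^su_r\,dr$ is a continuous $\mathcal G$-martingale with covariation $\int_0^s\Pi_r\,dr$. By Lévy's characterization, $N_1-N_s$ has law $N(0,\Sigma_s)$ and is independent of $\mathcal G_s$.

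In the same way, $v$ is the drift of $M$ in its own filtration.

Föllmer's formula says that the relative entropy of a path law with respect to Wiener measure, when finite, is half the expected energy of its drift in its own filtration (Föllmer, 1985; Lehec, 2013). We apply it unconditionally and conditionally on $Z$, padding inactive coordinates with independent Brownian motions. This gives
$$\mathrm{KL}(\mathrm{law}(M_{\le s})\|\mathbb G_s)=\tfrac12\int_0^s\mathbb E|v_r|^2dr\le K, \tag{5}$$
$$E(s):=\mathbb E\,\mathrm{KL}(\mathrm{law}(M_{\le s}\mid Z)\|\mathbb G_s)=\tfrac12\int_0^s\mathbb E|u_r|^2dr .$$
The inequality in (5) is data processing. Subtracting the two identities gives
$$I(s):=I(M_{\le s};Z)=\tfrac12\int_0^s\mathbb E|u_r-v_r|^2dr. \tag{6}$$
Thus $I$ is continuous and nondecreasing on $[0,1)$, with $I(0)=0$. Moreover, $I\le H$ and $E\le I+K$.

Fix a deterministic time $\tau<1$ with $I(\tau)\le1+K$, and put
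$$\epsilon_\tau^2=4\int_\tau^1(I(s)+K)\,ds .$$

**Step 2: The path after time $\tau$.** Let $f_s(x,z)$ be the mean of $f(\cdot,z)$ under $N(x,\Sigma_s)$. Write
$$\hat w=M_\tau+(N_1-N_\tau)+Y,\qquad Y=\lim_{s\to1}\int_\tau^su_r\,dr .$$
The martingale property gives $\mathbb E\langle u_r,u_s\rangle=\mathbb E|u_r|^2$ for $r\le s$. By Fatou's lemma,
$$\mathbb E|Y|^2\le2\int_\tau^1(1-r)\,\mathbb E|u_r|^2dr=4\int_\tau^1(E(s)-E(\tau))\,ds\le\epsilon_\tau^2 .$$
Now $f(\cdot,z)$ is 1-Lipschitz, and $(1-\tau)u_\tau=\Pi_\tau\mathbb E[Y\mid\mathcal G_\tau]$. It follows that
$$\mathbb Ef(\hat w,Z)\le\mathbb Ef_\tau(M_\tau,Z)+\epsilon_\tau,\qquad(1-\tau)\,\mathbb E|u_\tau|\le\epsilon_\tau . \tag{7}$$

**Step 3: The path before time $\tau$.** For $s<1$, the function $f_s$ is smooth in $x$ and satisfies $\partial_sf_s+\frac12\operatorname{tr}(\Pi_s\nabla^2f_s)=0$, except at finitely many times. Also $f_0(0,z)=0$, because $f$ is centered under $P$. Put $g_s(z)=\nabla f_s(M_s,z)$, which has norm at most 1. Itô's formula gives
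$$\mathbb Ef_\tau(M_\tau,Z)=\int_0^\tau\mathbb E\langle g_s(Z),u_s\rangle\,ds .$$

We subtract from the gradient a weighted average of its past. Define
$$\bar g_s(z)=\int_0^s\frac{1-s}{(1-r)^2}\,\Pi_rg_r(z)\,dr,\qquad q_s(z)=\Pi_sg_s(z)-\bar g_s(z).$$
The weights integrate to $s\le1$, so $|\bar g_s|\le1$ and $|q_s|\le2$. Both vectors are supported on the active coordinates, and $\bar g_s'=q_s/(1-s)$.

Put $y_s=(1-s)\bar g_s(Z)$. Then $y_0=0$ and $\Pi_sg_s(Z)=2q_s(Z)-y_s'$. Since $y_s'$ is $\mathcal G_s$-measurable and supported on the active coordinates, $\mathbb E\langle y'_s,u_s\rangle=\mathbb E\langle y'_s,u_\tau\rangle$ for $s\le\tau$. By (7),
$$\Big|\int_0^\tau\mathbb E\langle y_s',u_s\rangle\,ds\Big|=|\mathbb E\langle y_\tau,u_\tau\rangle|\le\epsilon_\tau .$$
Using $u_s=\Pi_su_s$, we conclude that
$$\mathbb Ef(\hat w,Z)\le2\epsilon_\tau+2\int_0^\tau\mathbb E\langle q_s(Z),v_s\rangle\,ds+2\int_0^\tau\mathbb E\langle q_s(Z),u_s-v_s\rangle\,ds . \tag{8}$$

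**Step 4: The marginal drift.** For fixed $z$, the vector $q_s(z)$ is $\mathcal F_s$-measurable. Since $f$ is centered under $\mathcal D$, we have $\int q_s(z)\,\mathcal D(dz)=0$. Pinsker's inequality and $|q_s|\le2$ then give
$$\mathbb E\,\big|\mathbb E[q_s(Z)\mid\mathcal F_s]\big|^2\le8H(s).$$
As $v_s$ is $\mathcal F_s$-measurable, Cauchy–Schwarz and (5) yield
$$\int_0^\tau\mathbb E\langle q_s(Z),v_s\rangle\,ds\le\sqrt{8\mathcal H}\sqrt{2K}=4\sqrt{K\mathcal H}. \tag{9}$$

**Step 5: The drift caused by the example.** Define the path functional
$$A_s(z)=\int_0^s\frac{|q_r(z)|^2}{1-r}\,dr .$$
Fix $z$, and suppose for the moment that $M$ has the reference law $\mathbb G$. Then $g_s=\mathbb E_{\mathbb G}[\nabla f(M_1,z)\mid\mathcal F_s]$ is a bounded martingale. The process $\psi_s=2\langle g_s,\bar g_s\rangle-|\bar g_s|^2$ takes values in $[-3,1]$, and
$$d\psi_s=2\langle\bar g_s,dg_s\rangle+\frac{2\langle g_s-\bar g_s,q_s\rangle}{1-s}\,ds=2\langle\bar g_s,dg_s\rangle+2\,dA_s .$$
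Hence $\mathbb E_{\mathbb G}[A_\tau-A_s\mid\mathcal F_s]\le2$ for all $s\le\tau$.

We now apply the argument of Khasminskii (1959). Write $A_\tau^p=p!\int_{s_1<\dots<s_p\le\tau}dA_{s_1}\cdots dA_{s_p}$ and integrate out the last variable repeatedly. This gives $\mathbb E_{\mathbb G}A_\tau^p\le p!\,2^p$, and so $\mathbb E_{\mathbb G}e^{A_\tau/4}\le2$.

Return to the true law of $M$. The Donsker–Varadhan inequality, applied conditionally on $Z$, gives
$$\mathbb EA_\tau(Z)\le4\big(E(\tau)+\log2\big)\le4(1+2K+\log2)\le8(1+K).$$
By (6), $\int_0^1(1-s)\,\mathbb E|u_s-v_s|^2ds=2\int_0^1I(s)\,ds\le2\mathcal H$. Cauchy–Schwarz now yields
$$\int_0^\tau\mathbb E\langle q_s(Z),u_s-v_s\rangle\,ds\le\sqrt{8(1+K)}\sqrt{2\mathcal H}=4\sqrt{(1+K)\mathcal H}. \tag{10}$$

**Step 6: Choosing $\tau$.** If $I(\tau)=1+K$ for some $\tau<1$, use that time. Then $K\le I(s)$ for $s\ge\tau$, so $\epsilon_\tau^2\le8\mathcal H$. Otherwise $I<1+K$ on $[0,1)$, and we let $\tau\to1$, so that $\epsilon_\tau\to0$. In both cases, (8)–(10) give
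$$\mathbb Ef(\hat w,Z)\le\big(\sqrt{32}+8\sqrt K+8\sqrt{1+K}\big)\sqrt{\mathcal H}\le\big(\sqrt{96}+8\big)\sqrt{(1+K)\mathcal H},$$
and $\sqrt{96}+8<18$. ∎

## Appendix B. Proofs for Typical Sets

### Proof of Theorem 5.1

We use the following duality theorem of Kellerer (1984). Let $\mu$ and $\nu$ be probability measures on standard Borel spaces $\mathcal X$ and $\mathcal Y$, and let $B\subseteq\mathcal X\times\mathcal Y$ be Borel. Then
$$\sup_\pi\pi(B)=\inf\big\{\mu(U)+\nu(V):\ B\subseteq(U\times\mathcal Y)\cup(\mathcal X\times V)\big\},$$
where $\pi$ ranges over couplings of $\mu$ and $\nu$, and $U,V$ range over Borel sets.

Let $\varepsilon$ be the bound in the theorem, and put $\Phi(w,S)=\Delta_S(w)-\Delta_S(P)$. Suppose that some coupling of $P$ and $\mathcal D^n$ gives the event $\{\Phi>\varepsilon\}$ probability at least $\delta/4$. Condition on that event. The new marginals have densities at most $4/\delta$ with respect to the old ones, so $K\le\Lambda$ and $\kappa\le\Lambda$. Apply Theorem 3.1 and (1) to the conditioned law. Since $\Lambda\ge1$,
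$$\varepsilon<\mathbb E\Phi\le36L\sqrt{\frac{(1+\Lambda)(3\operatorname{tr}\Sigma+5\|\Sigma\|\Lambda)}n}\le\frac{36\sqrt{10}}{120}\,\varepsilon<\varepsilon,$$
a contradiction. The same reasoning applies to $-\Phi$.

Every coupling therefore gives $B=\{|\Phi|>\varepsilon\}$ probability at most $\delta/2$. By duality, there are Borel sets $U,V$ with $P(U)+\mathcal D^n(V)<\delta$ such that $|\Phi(w,S)|\le\varepsilon$ whenever $w\notin U$ and $S\notin V$. Take $G=U^c$. ∎

### Proof of Corollary 5.2

Let $P=N(0,I_{d+2}/(d+2))$, and let $\Psi(x)$ consist of the first $d$ coordinates of $x/\max\{|x|,1/2\}$. The map $\Psi$ is 2-Lipschitz and takes values in the unit ball.

The event $|x|\ge1/2$ has $P$-probability at least $1/2$. Conditionally on it, $x/|x|$ is uniform on the sphere in $\mathbb R^{d+2}$, and so $\Psi(x)$ is uniform on the ball in $\mathbb R^d$.

Apply Theorem 5.1 to the loss $\ell(\Psi(x),z)$ with parameter $\delta/2$, obtaining a set $G'$. Here $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|\Lambda\le2$. Hoeffding's inequality bounds $|\Delta_S(P)|$ by $CL\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta/2$. The closure $G$ of $\Psi(G')$ has relative volume at least $1-\delta$, and the uniform bound extends to it by continuity. ∎

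## Appendix C. Proofs for Lower Bounds and Symmetric Outputs

### Proof of Proposition 6.1

The density of $P$ is at most $(d/2\pi)^{d/2}$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. So every ball of radius $1/8$ has $P$-measure at most $(\sqrt e/8)^d\le4^{-d}$. Choosing points greedily, we find $N=2^d$ points of $G$ at pairwise distances at least $1/8$. Use them in (2).

Let $\bar z_a$ be the sample mean of coordinate $a$. These are independent averages of $n$ random signs, and the standard lower bound for their maximum gives $\mathbb E\max_a(-\bar z_a)\ge c\gamma$. Since $\Delta_S(c_a)=-\bar z_a/16$, the first part follows.

For the second part, let $G$ be the centered ball of radius 2. The algorithm chooses $\hat a$ uniformly among the minimizers of $\bar z_a$, and draws $\hat w$ from $P$ conditioned on the ball of radius $1/32$ around $c_{\hat a}$. Each such ball has $P$-measure at least $e^{-Cd}$, so $K\le Cd$. By symmetry, $\hat a$ is independent of $\min_a\bar z_a$, and hence so is $|\hat w-c_{\hat a}|$. Therefore $\mathbb E\Delta_S(\hat w)\ge\frac1{32}\mathbb E\max_a(-\bar z_a)$. ∎

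### Proof of Theorem 6.2

If $A$ is feasible in the definition of $\rho$, the loss is 1-Lipschitz in the Euclidean norm as a function of $A^{1/2}w$. In these coordinates $K=0$, and the expected squared transport distance is at most $2\operatorname{tr}(A\Sigma)$ by (1). Corollary 3.2 gives the upper bound, since $36\sqrt2<51$.

For the lower bound, let $\mathcal B$ be the convex hull of the matrices $aa^\top$, where $a$ ranges over the dual unit ball. This set is compact. A matrix $A$ is feasible exactly when $\operatorname{tr}(A^{-1}B)\le1$ for all $B\in\mathcal B$. Optimizing over the scale of $A$, and then applying the minimax theorem, gives
$$\rho=\inf_{A\succ0}\max_{B\in\mathcal B}\frac{\operatorname{tr}(A\Sigma)+\operatorname{tr}(A^{-1}B)}2=\max_{B\in\mathcal B}\operatorname{tr}\big[(\Sigma^{1/2}B\Sigma^{1/2})^{1/2}\big].$$
Fix a maximizer $B$. The last trace is the largest value of $\mathbb E\langle W,Y\rangle$ over couplings of $W\sim P$ and $Y\sim N(0,B)$ (Olkin and Pukelsheim, 1982).

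Let $\mathcal D$ be a symmetric distribution on the dual unit ball with covariance $B$, and let $\ell(w,z)=-\langle w,z\rangle$. The law of $Y_n=n^{-1/2}\sum_iZ_i$ converges to $N(0,B)$ in $\mathsf W_2$. Composing couplings gives randomized algorithms with $\hat w\sim P$ and $\mathbb E\langle\hat w,Y_n\rangle\to\rho$. Finally, $\sqrt n\,\Delta_S(\hat w)=\langle\hat w,Y_n\rangle$. ∎

### Proof of Theorem 7.1

Rescale so that $r=1$. By invariance, $\hat w=U+R\theta$, where $U\in V$, $R\in[0,1]$, and $\theta$ is uniform on the unit sphere of $V^\perp$ and independent of $(U,R)$. When $R=0$, we draw $\theta$ independently.

Let $P_1=N(0,I/(k+1))$ on $V\times\mathbb R$, and let $P_2=N(0,I/(d-k))$ on $V^\perp$. Define the 3-Lipschitz map
$$\Psi(u,p,x)=u+\operatorname{clip}_{[-1,1]}(p)\,\frac{x}{\max\{|x|,1/2\}} .$$
Independently of everything else, draw $\xi\sim P_1$, and draw $T$ from the law of $|x|$ under $P_2$ conditioned on $|x|\ge1/2$. Consider the randomized algorithm with output
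$$\hat w'=\big((U,R)+\xi/\sqrt n,\ T\theta\big).$$
It satisfies $|\Psi(\hat w')-\hat w|\le|\xi|/\sqrt n$. Replacing $\hat w$ by $\Psi(\hat w')$ therefore changes the expected generalization error by at most $2L/\sqrt n$.

The two components of $\hat w'$ are independent. The first is a mixture of Gaussians with means in the unit ball. The second has law $P_2$ conditioned on an event of probability at least $1/2$. By convexity of relative entropy,
$$\mathrm{KL}\big(\mathrm{law}(\hat w')\,\|\,P_1\otimes P_2\big)\le\tfrac12(k+1)(1+\log n)+\log2 .$$
Moreover, $\mathbb E|\hat w'|^2\le4$, so by (1) the expected squared transport distance to $P_1\otimes P_2$ is at most 6. Corollary 3.2, applied to $\hat w'$ and the $3L$-Lipschitz loss $\ell(\Psi(\cdot),z)$, completes the proof. ∎
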